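# How many pools have to pool? Sparsity and approximability of the pooling problem with few terminals

Claude

*Autonomous unpublished manuscript*

**Abstract** A pool is called *proper* in a flow if it both mixes several entering streams and splits the result over several leaving arcs. This work asks how many proper pools an optimal solution to the pooling problem may need. The standard three-layer model with node capacities is considered, with $m$ sources, $n$ terminals, and source qualities of affine dimension $r$, where $r$ is at most the number of quality parameters. It is proved that $\min\{m,n\}-1+(n-1)r$ proper pools suffice, and that this number is attained for all $m,n\ge 2$ and $0\le r<m$. The sparsity has algorithmic consequences. For any fixed numbers of sources and terminals, the problem has a pseudo-polynomial algorithm and a fully polynomial approximation scheme. Their exponents are optimal up to a constant factor under the Exponential Time Hypothesis. For fixed $n$ and $r$ and arbitrarily many sources, a fraction $1-1/\mathrm e-\varepsilon$ of the maximum profit is achievable in deterministic polynomial time for every fixed $\varepsilon>0$, where the previous guarantee was $1/n$. Unless P = NP, no constant larger than $1-1/\mathrm e$ is achievable for all fixed $n$, even with one quality parameter. All algorithms return exactly feasible flows, represented by real algebraic numbers.

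**Keywords** Pooling problem · Network flow · Sparse solutions · Approximation algorithm · Computational complexity

## 1 Introduction

A blending plant often makes a short list of products from raw materials that pass through many intermediate tanks. All streams leaving a tank have the same composition, and each product must meet its quality specifications. Finding the most profitable flow under these conditions is the *pooling problem*, introduced by Haverly [13].

Alfaki and Haugland [1] proved the problem to be strongly NP-hard. Haugland [10] showed that having few terminals does not remove the hardness. With two terminals and one quality parameter, the problem is strongly NP-hard, and it is still weakly NP-hard if there are also only two sources. For the latter case, Haugland and Hendrix [12] gave a pseudo-polynomial algorithm. Polynomial algorithms are known for several single-pool classes [1,5,12], and Baltean-Lugojan and Misener [3] found sparse optimal solutions for single-quality instances under assumptions on supplies and demands.

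Less is known about approximation. Dey and Gupte [8] showed how to obtain a fraction $1/n$ of the maximum profit when there are $n$ terminals. They also ruled out the fraction $1/n^{1-\varepsilon}$ for general instances, unless NP has randomized polynomial algorithms. These are the only performance bounds listed in the survey [16].

The current work starts from a contrast in [10]. By Proposition 3 of that article, the problem is a linear program (LP) if no pool has both several entering and several leaving arcs. Yet in the reductions proving its Theorems 3, 4, 6 and 7, the flows that certify yes-instances contain no pool that both mixes and splits. The hardness there lies in choosing which arcs to use. Forbidding mixing or splitting has been studied as a restriction of the problem [8,11]. The question asked here is instead how many pools *must* do both in an optimal flow.

The answer is given by an exact formula, in which the number of pools does not occur (Theorem 1). Apart from a bounded number of pools, an instance with few terminals and few quality parameters is therefore an assignment problem. This leads to the results below, where $r$ is the affine dimension of the source qualities, and $\sigma$ is the number of sources with finite capacity.

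| Fixed parameters | Algorithm | Limitation |
|---|---|---|
| $n,r,\sigma$; in particular, $n$ and the number of sources | pseudo-polynomial algorithm and fully polynomial approximation scheme (Theorems 2, 3) | for few sources, the exponents are of optimal order under the Exponential Time Hypothesis (ETH) (Theorem 4) |
| $n,r$ | ratio $1-1/\mathrm e-\varepsilon$ (Theorem 5) | no constant above $1-1/\mathrm e$ holds for all $n$, unless P = NP (Theorem 6) |
| $n$ | ratio $1/n$ [8] | optimal for $n=2$ under ETH (Theorem 4) |

The first row extends the algorithmic result of [12] from two sources, two terminals and one quality parameter to any fixed numbers of sources and terminals and arbitrarily many quality parameters. The second row improves the guarantee of [8] for every fixed $n\ge2$ and $r$. The main obstacle in both cases is that quality constraints may act as equations, and that the profit may be a small difference between large revenues and costs. Rounding errors can then not be tolerated. The algorithms therefore reproduce an *exact* multiple of the deliveries and the profit of an optimal flow.

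Section 2 introduces the notation. Proper pools are counted in Sect. 3. Instances with few capacitated sources are treated in Sect. 4, and instances with arbitrary sources in Sect. 5. Section 6 lists some open questions.

## 2 Preliminaries

### 2.1 Definitions

The model is that of [10]. A digraph $D=(S,P,T,A)$ has sources $S$, pools $P$, terminals $T$, and arcs $A\subseteq(S\times P)\cup(P\times T)$. Put $m=|S|$ and $n=|T|$. Every pool $p$ has nonempty neighbor sets $S_p\subseteq S$ and $T_p\subseteq T$. The rational data are arc costs $c_{ij}$ of either sign, node capacities $b_i>0$, source qualities $q_s^k$, and bounds $u_t^k$, where $k$ runs over a set $K$ of quality parameters. For sources, $b_s=\infty$ is allowed, and the $\sigma$ sources with $b_s<\infty$ are called *capacitated*. The input length is denoted by $L$.

A *flow* $x\in\mathbb R^A_+$ satisfies conservation at the pools and all node capacities. Let $y_{sp}$ be the proportion of the flow through $p$ that comes from $s$; for an idle pool, the proportions are arbitrary nonnegative numbers with sum 1. The amount sent from $s$ to $t$ is $F_{st}=\sum_p y_{sp}x_{pt}$, and $x$ is *feasible* if

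$$\sum_{s\in S}(q_s^k-u_t^k)F_{st}\le0\qquad t\in T,\ k\in K.\tag{1}$$

**Problem 1** POOLING PROBLEM: Find a feasible flow maximizing the profit $\pi(x)=-\sum_{(i,j)\in A}c_{ij}x_{ij}$.

The feasible flows form a compact set containing 0, so the maximum profit $\mathrm{OPT}\ge0$ is attained. An algorithm has *ratio* $\beta$ if it returns a feasible flow with profit at least $\beta\,\mathrm{OPT}$.

A pool *mixes* if at least two of its entering arcs carry flow, and it *splits* if at least two of its leaving arcs carry flow. It is *proper* if it does both.

### 2.2 Preliminary results

Let $r\le\min\{|K|,m-1\}$ be the dimension of the affine hull of the vectors $q_s\in\mathbb Q^K$. Choose $K'\subseteq K$ with $|K'|=r$ such that, on $S$, every quality parameter is an affine function of those in $K'$. Put $g_s=(1,(q_s^k)_{k\in K'})$, and define the *load* of terminal $t$ by

$$\ell_t=\sum_{s\in S}F_{st}\,g_s\in\mathbb R^{r+1}.$$

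Its first coordinate is the volume delivered to $t$. The capacity of $t$ and the constraints (1) at $t$ are linear inequalities in $\ell_t$, all satisfied by $\ell_t=0$.

Two standard tools are used repeatedly.

**Proposition 1** ([4, Chap. 14]) *Consider the maximization of a polynomial over a compact set in $\mathbb R^\nu$ defined by polynomial inequalities, where all degrees are at most two and the rational data have length $L'$. In time $(L')^{O(\nu)}$, the set can be recognized as empty, or a maximizer and the maximum can be computed as real algebraic numbers.*

Such maxima can be compared within the same time bound. All flows computed below are represented in this way.

**Proposition 2** *Every finite set of vectors contains a basis of its span in which all vectors of the set have coordinates in $[-1,1]$.*

*Proof* Choose a basis of maximum absolute determinant, and apply Cramer's rule. □

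A basis of this kind is called a *barycentric spanner* [2].

## 3 The number of proper pools

The upper bound comes from counting basic variables, as in the Shapley–Folkman lemma [20]. No convexification is needed, because the problem becomes linear when either side of the pools is frozen.

**Lemma 1** *There is an optimal flow in which at most $(n-1)(r+1)$ pools split. There is also an optimal flow in which at most $m-1+(n-1)r$ pools mix.*

*Proof* Let $x$ be optimal, and let $P^+$ be the set of pools carrying flow.

First, fix all $x_{sp}$. Maximize the profit over the variables $x_{pt}\ge0$ $(p\in P^+)$, subject to conservation and to the loads of $n-1$ of the terminals keeping their values. This is an LP with $|P^+|+(n-1)(r+1)$ equations. The sum of all loads is $\sum_{s,p}x_{sp}g_s$, so the last load is preserved as well, and all solutions are feasible flows. A basic optimal solution has no more positive variables than there are equations, and each pool in $P^+$ has at least one. This proves the first claim.

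Next, fix all $x_{pt}$, and optimize over $y_{sp}\ge0$ with $\sum_sy_{sp}=1$ $(p\in P^+)$. Require that the outflows of $m-1$ sources, and the last $r$ load coordinates of $n-1$ terminals, keep their values. The terminal volumes are fixed, and so is the total flow. Hence all source outflows are preserved. So is the sum of the loads, and thereby every load. A basic optimal solution proves the second claim. □

**Theorem 1** *Every instance has an optimal flow with at most*

$$\min\{m,n\}-1+(n-1)r\tag{2}$$

*proper pools. For all $m,n\ge2$ and $0\le r<m$, there is an instance with these parameters and $|K|=r$ in which every optimal flow has at least this many proper pools.*

*Proof* The smaller of the two bounds in Lemma 1 equals (2).

For the lower bound, let $S=\{s_0,\dots,s_{m-1}\}$, $T=\{t_0,\dots,t_{n-1}\}$, $K=\{1,\dots,r\}$, $\mu=\min\{m,n\}-1$, and $b=2r(n-1)+1$. There are two kinds of pools:

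- For $i\in K$ and $1\le j<n$, a *small* pool $p_{ij}$ has capacity $b$, arcs from $s_0$ and $s_i$, and arcs to $t_0$ and $t_j$.
- For $1\le j<n$, a *large* pool $\bar p_j$ has capacity $2b^3$, an arc from $s_0$, and arcs to $t_0$ and $t_j$. If $j\le\mu$, it also has an arc from $s_j$.

The capacities of $s_0$ and $t_0$ equal the total pool capacity. All other sources and terminals have capacity $b$. Let $q_s^i=-1$ if $s=s_i$, and $q_s^i=0$ otherwise. Let $u_{t_0}^i=0$, and $u_{t_j}^i=-b^{-2}$ for $j\ge1$. When $t_j$ $(j\ge1)$ is saturated, its quality constraints read $F_{s_it_j}\ge1/b$ $(i\in K)$.

Let $\Delta(x)$ be the total unused capacity of all pools, of $s_1,\dots,s_\mu$, and of $t_1,\dots,t_{n-1}$. Let

$$C(x)=\sum_{i,j}\bigl(x_{s_ip_{ij}}+x_{p_{ij}t_j}\bigr).$$

Choose the arc costs such that the total cost is $C(x)+M\Delta(x)$, up to an additive constant.

A feasible flow with $\Delta=0$ and $C=b-1$ exists. Put unit flow on all arcs counted in $C$, saturate $s_1,\dots,s_\mu$ and $t_1,\dots,t_{n-1}$ through the large pools, and fill all pools by means of $s_0$ and $t_0$. Pool $p_{ij}$ then contributes $1/b$ to $F_{s_it_j}$. Thus, every optimal flow satisfies $C+M\Delta\le b-1$.

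Now consider any feasible flow with $\Delta=0$ and $C\le b-1$. Besides $p_{ij}$, only $\bar p_j$ can carry flow from $s_i$ to $t_j$, and it contributes at most $b^2/(2b^3)<1/b$. Hence $(s_i,p_{ij})$ and $(p_{ij},t_j)$ both carry flow. Each carries at most $b-1$, and $p_{ij}$ is saturated, so $p_{ij}$ is proper.

For $j\le\mu$, the small pools take at most $b-1$ units from $s_j$ and deliver at most $b-1$ units to $t_j$. The arcs $(s_j,\bar p_j)$ and $(\bar p_j,t_j)$ therefore carry between 1 and $b$ units each, and the saturated pool $\bar p_j$ is proper. Altogether, $(n-1)r+\mu$ pools are proper.

As $M\to\infty$, every accumulation point of optimal flows is feasible and satisfies $\Delta=0$ and $C\le b-1$. Being proper is an open condition. By compactness, these pools are proper in all optimal flows when $M$ is large enough. □

With two terminals and one quality parameter, two proper pools are thus always enough, however large the network is, and two can be necessary. If $|K|$ is unrestricted, the largest value of (2) is $mn-\max\{m,n\}$.

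## 4 Instances with few capacitated sources

### 4.1 Exact and approximate algorithms

Let $d=\sigma+n(r+1)$. The *signature* $\Phi(x)\in\mathbb R^d$ consists of the terminal loads and the outflows of the capacitated sources. Both $\Phi$ and $\pi$ are sums of contributions from the individual pools. A vector $x\ge0$ satisfying conservation and the pool capacities is a feasible flow if and only if $\Phi(x)\in\mathcal C$, where $\mathcal C$ is an explicitly given polyhedron containing 0.

A *route* $\rho=(s,p,t)$ is identified with the vector sending $b_p$ units along this path. Put $a_\rho=(\Phi(\rho),\pi(\rho))$. A set of routes is *compatible* with an arc set $A'$ if the routes use distinct pools, none of them incident to $A'$.

**Lemma 2** *Some optimal flow has the form $x'+\sum_{\rho\in R}\rho$, where $x'$ is supported on a set $A'$ of at most $6d$ arcs, and $R$ is compatible with $A'$.*

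*Proof* Start from an optimal flow and fix $y$. Optimize over the variables $x_{pt}$ and one slack variable per pool, subject to the $|P|$ pool capacity equations and the $d$ equations preserving $\Phi$. In a basic optimal solution, let $\nu_p\ge1$ be the number of positive variables of pool $p$, slack included. Then $\sum_p(\nu_p-1)\le d$.

Next, fix these $x_{pt}$, and optimize over $y$ subject to $\sum_sy_{sp}=1$ and the same $d$ equations. In a basic optimal solution, the numbers $\nu'_p$ of positive proportions satisfy $\sum_p(\nu'_p-1)\le d$.

A pool with $\nu_p=\nu'_p=1$ is idle or carries exactly a route. There are at most $2d$ other pools, and they use at most $2\cdot2d+2d$ arcs. □

Only sets $A'$ in which every incident pool has both an entering and a leaving arc need to be considered. The vectors $x'$ supported on $A'$ are then described by at most $6d$ variables $y_{sp}$ and $x_{pt}$, and $\Phi(x')$ and $\pi(x')$ have degree at most two in these variables.

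**Theorem 2** *Assume that the pool capacities are integers not exceeding $U$.*

(a) *If the source qualities are integers of absolute value at most $U$, the POOLING PROBLEM can be solved in time $(LU)^{O(d)}$.*

(b) *For arbitrary rational qualities, it can be solved in time $(LU)^{O(mn)}$.*

*Proof* (a) Enumerate $A'$. The signature of a compatible route set is an integer vector with entries of absolute value at most $|P|U^2$. Dynamic programming over the pools finds a most profitable set $R$ for each attainable signature. For each such $R$, optimize $x'$ by Proposition 1, subject to the pool capacities and $\Phi(x')+\sum_{\rho\in R}\Phi(\rho)\in\mathcal C$. By Lemma 2, the best flow found is optimal.

(b) Add $m-1$ quality parameters that are indicators of distinct sources, with the vacuous bound 1 at all terminals. Take these as $K'$. Then $d\le m+mn$, and the proof of (a) applies, since it uses integrality only of the parameters in $K'$. □

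For an approximation scheme, the vectors $a_\rho$ have to be rounded. The idea is to round them in a basis consisting of routes of the optimal flow. When that flow is scaled down slightly, the basis routes get room to absorb the entire rounding error.

**Theorem 3** *For every $\varepsilon\in(0,1)$, the ratio $1/(1+\varepsilon)$ is achievable in time $(L/\varepsilon)^{O(d)}$.*

*Proof* Assume that $1/\varepsilon$ is an integer. Enumerate $A'$ and all compatible sets $B$ of routes with linearly independent vectors $a_\rho$. Note that $|B|\le d+1$. Call a route *admissible* if its pool is neither incident to $A'$ nor used by $B$, and its vector is a linear combination of $(a_\rho)_{\rho\in B}$ with coefficients in $[-1,1]$. Round these coefficients down to multiples of $\varepsilon/|P|$.

Sets of admissible routes through distinct pools have $(L/\varepsilon)^{O(d)}$ different rounded coefficient sums. Dynamic programming finds one set $R$ for each sum. For each $R$, use Proposition 1 to find the most profitable feasible flow of the form

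$$x'+\theta\sum_{\rho\in R}\rho+\sum_{\rho\in B}\theta_\rho\,\rho,\qquad\theta,\theta_\rho\in[0,1],\tag{3}$$

with $x'$ supported on $A'$. There are at most $7d+2$ variables. Return the best flow found.

Let $x^*=x'^*+\sum_{\rho\in R^*}\rho$ be as in Lemma 2. Consider the iteration with its arc set $A'$, and with $B\subseteq R^*$ a barycentric spanner of $\{a_\rho:\rho\in R^*\}$. All routes in $R^*\setminus B$ are admissible, so some computed $R$ has the same rounded sum as $R^*\setminus B$. In each coordinate, both exact sums exceed the rounded one by an amount in $[0,\varepsilon]$. Hence

$$\sum_{\rho\in R^*}a_\rho=\sum_{\rho\in R}a_\rho+\sum_{\rho\in B}(1+\eta_\rho)a_\rho,\qquad|\eta_\rho|\le\varepsilon.$$

In (3), choose $\theta=1/(1+\varepsilon)$, $x'=\theta x'^*$, and $\theta_\rho=\theta(1+\eta_\rho)\in[0,1]$. The pool capacities are respected, the signature is exactly $\theta\Phi(x^*)\in\mathcal C$, and the profit is exactly $\theta\,\mathrm{OPT}$. □

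**Corollary 1** *For any fixed $|S|$ and $|T|$, with $P$ and $K$ unrestricted, the POOLING PROBLEM has a pseudo-polynomial algorithm and a fully polynomial approximation scheme.*

By [10, Theorems 3–5], a polynomial exact algorithm would imply P = NP. The same is true of a pseudo-polynomial algorithm with only one of $|S|$ and $|T|$ fixed.

### 4.2 A lower bound on the exponent

Since $d\le m+mn$, both algorithms for few sources have exponent $O(mn)$. A matching bound is obtained from the following problem.

**Problem 2** SUBSET SUM: Given $\nu$ positive integers and a target $Z$, does some subset have sum $Z$?

Under ETH, there is a $\delta>0$ such that SUBSET SUM cannot be solved in time $2^{\delta\nu}$ times a polynomial in the input length. This follows from the sparsification lemma [14] and the textbook reduction from 3-SAT. As in lower bounds for $k$-SUM [17], the integers are divided into groups, and the subset sums of each group are listed. One pool per group then selects a sum by squaring a number.

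**Theorem 4** *Assume ETH, and let $\delta$ be as above. Fix integers $\kappa\ge h\ge1$ with $\kappa h\ge1/\delta$. No algorithm distinguishes $\mathrm{OPT}=n$ from $\mathrm{OPT}\le n-1$ in time $O(L^{\delta\kappa h})$ on instances with $n=2h$, $m\le4\kappa+2$, $\sigma=0$, and all pool capacities equal to $n$.*

*Proof* Divide the integers into $\kappa h$ groups of size at most $\lceil\nu/(\kappa h)\rceil$. The groups are indexed by $(i,j)$, where $1\le i\le\kappa$ and $1\le j\le h$ throughout the proof. Let $W_{ij}$ be the set of subset sums of group $(i,j)$.

The sources are $o_0,o_i,s_i,s'_i,w_0,w_j$. The terminals $t_j,t'_j$ have unit capacity, and the profit is the total flow. The pools are as follows:

- $p_0$ has arcs from $w_0,\dots,w_h$ and to $t_1,\dots,t_h$.
- $p_j$ has arcs from $o_0,\dots,o_\kappa$ and to $t_j,t'_j$.
- $p_{ij}$ has arcs from $s_i,s'_i$ and to $t_j,t'_j$.

Any inequality $\sum_s\alpha_sF_{st}\le0$ at a single terminal $t$ can be imposed by one quality parameter. It has source values $\alpha_s$, bound 0 at $t$, and bound $\max_s\alpha_s$ elsewhere. For a given $j$, write $F(s)=F_{st_j}$ and $F'(s)=F_{st'_j}$. At $t_j$, impose

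$$F(s_i)=F(w_0)=F(o_0),\quad F(s'_i)=F(o_i),\quad F(w_j)=\sum_iF(o_i),\quad\sum_{j'=1}^hF(w_{j'})=Z\,F(o_0).$$

At $t'_j$, impose

$$F'(s_i)=F'(o_i),\qquad\bigl(F'(o_i),F'(s'_i)\bigr)\in F'(o_0)\cdot\operatorname{conv}\{(a,a^2):a\in W_{ij}\}.$$

The last condition takes $O(|W_{ij}|)$ homogeneous inequalities.

Suppose that every terminal receives flow. Then $F(o_0)>0$ and $F'(o_0)>0$, since otherwise the constraints force all deliveries to the terminal in question to vanish. Pool $p_j$ serves both $t_j$ and $t'_j$, so

$$a_{ij}:=F(o_i)/F(o_0)=F'(o_i)/F'(o_0).$$

By the constraints at $t_j$, pool $p_{ij}$ contains $s_i$ and $s'_i$ in the ratio $1:a_{ij}$. Therefore, $F'(s'_i)=a_{ij}F'(s_i)=a_{ij}^2F'(o_0)$. Thus $(a_{ij},a_{ij}^2)$ lies in the polygon, and strict convexity of the parabola gives $a_{ij}\in W_{ij}$. Finally, $p_0$ contains $w_0$ and $w_j$ in the ratio $1:\sum_ia_{ij}$ for every $j$, whence $\sum_{i,j}a_{ij}=Z$. In a no-instance, some terminal is consequently idle, and $\mathrm{OPT}\le n-1$.

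Conversely, let $a_{ij}\in W_{ij}$ have sum $Z$. Give the pools the compositions just described. The constraints determine the deliveries to each terminal up to a factor, and are satisfied by them. Scaling each terminal's volume to 1 gives $\mathrm{OPT}=n$.

The instance has length $2^{\nu/(\kappa h)}$ times a polynomial, and it is constructed within such time. An algorithm as in the statement would thus contradict the choice of $\delta$. □

The ratio $1/(1+1/n)$ suffices to distinguish the two cases. Hence, under ETH, the exponents in Theorems 2(b) and 3 are optimal up to a constant factor. Taking $h=1$ and letting $\kappa$ grow shows also that, when $r$ is unbounded, no polynomial algorithm has a ratio above $1/2$ on instances with two terminals.

## 5 Instances with arbitrarily many capacitated sources

In this section, only the number of terminals and the dimension $r$ are bounded. This class includes the strongly NP-hard instances of [10, Theorem 5]. Write $\gamma=1-1/\mathrm e$.

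### 5.1 An approximation algorithm

Fix $n$, $r$, and $\varepsilon<1/4$ with $1/\varepsilon$ an integer. Replace infinite capacities by the total pool capacity, and scale all capacities to integers not exceeding some $U$.

By Lemma 1, the set $X$ of splitting pools in some optimal flow has at most $(n-1)(r+1)$ elements, and can be enumerated. Given $X$, a pool $p\notin X$ has one *outlet* for each $t\in T_p$, with *destination* $t$. A pool $p\in X$ has a single outlet, with destination $p$ itself. A *selection* is a set of outlets containing at most one outlet of each pool.

A *link* is a pair $e=(s,o)$, where $o$ is an outlet of a pool $p$ and $s\in S_p$. Put $b_o=b_p$, and let $E$ be the set of links. For a selection $Y$, define

$$Q(Y)=\Bigl\{\xi\in\mathbb R^E_+:\ \sum_o\xi_{so}\le b_s\ (s\in S),\quad\sum_s\xi_{so}\le b_o\ (o\in Y),\quad\xi_{so}=0\ (o\notin Y)\Bigr\}.$$

This is a bipartite transportation polytope, so its vertices are integral.

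Give each link a vector $a_e\in\mathbb Q^N$, where $N=(n+|X|)(r+1)+1$ is bounded by a constant. The vector has a block of length $r+1$ for each destination in $T\cup X$. The block of the link's own destination is $g_s$, and the other blocks are zero. The last coordinate is $-c_{sp}-c_{pt}$ if the destination is a terminal $t$, and $-c_{sp}$ otherwise. Put $a(\xi)=\sum_e\xi_ea_e$.

A point $\xi\in Q(Y)$, together with terminal proportions $y_{pt}$ for the pools in $X$, defines arc flows satisfying conservation and the source and pool capacities. Let $v=a(\xi)$ have blocks $v_t,v_p$ and last coordinate $v_0$, and let $v_{p,1}$ be the first entry of $v_p$. Then

$$\ell_t=v_t+\sum_{p\in X}y_{pt}v_p,\qquad\pi=v_0-\sum_{p\in X}\sum_{t\in T_p}c_{pt}y_{pt}v_{p,1}.\tag{4}$$

For fixed proportions, (4) is linear in $v$. It therefore suffices to find a selection under which a large multiple of the optimal $v$ is attained exactly. This is done in two steps. Lemma 3 approximates a constant number of linear objectives under one common selection. Lemma 4 provides objectives whose approximation guarantees exact attainment.

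Lemma 3 is a deterministic version, for transportation objectives, of the multiobjective submodular maximization result of Chekuri, Vondrák and Zenklusen [7]. A direct proof is given.

**Lemma 3** *Let $J$ be fixed, and let $\omega^1,\dots,\omega^J\in\mathbb Q^E_+$ be given. In polynomial time, one can list tuples $(Y,\xi^1,\dots,\xi^J)$, where $Y$ is a selection and $\xi^j\in Q(Y)$ vanishes wherever $\omega^j$ does, with the following property. For every selection $Y^*$, some tuple satisfies*

$$\omega^j\cdot\xi^j\ge(\gamma-2\varepsilon)\max\{\omega^j\cdot\xi:\xi\in Q(Y^*)\}\qquad j=1,\dots,J.$$

*Proof* Denote the maxima by $f_j$. By integrality, $f_j$ is zero or lies between the least positive entry of $\omega^j$ and $U\|\omega^j\|_1$. We can thus enumerate the indices with $f_j=0$, which are given $\xi^j=0$ and dropped, and numbers $V_j\in[(1-\varepsilon)f_j,f_j]$ for the others.

Choose points of $Q(Y^*)$ with objective values exactly $V_j$, and put $\delta=\varepsilon^2/J$. Let $H\subseteq Y^*$ consist of the outlets that contribute more than $\delta V_j$ to objective $j$ at the $j$th point, for some $j$. Since $|H|\le J/\delta$, the set $H$ can be enumerated too.

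Solve the following linear system in nonnegative variables $z_o$ and $\eta^j_{so}$, where $w_{jo}=\sum_s\omega^j_{so}\eta^j_{so}$:

$$\sum_{o\text{ outlet of }p}z_o\le1,\qquad\sum_o\eta^j_{so}\le b_s,\qquad\eta^j_{so}\le b_sz_o,\qquad\sum_s\eta^j_{so}\le b_oz_o,$$

$$\sum_ow_{jo}=V_j,\qquad z_o=1\ \ (o\in H),\qquad w_{jo}\le\delta V_jz_o\ \ (o\notin H).$$

For the right guesses, the indicator of $Y^*$ and the chosen points form a solution. Discard outlets with $z_o=0$, and put $\theta^j_{so}=\eta^j_{so}/(b_sz_o)\in[0,1]$. Let the pools choose independently, with outlet $o$ chosen with probability $z_o$. This gives a random selection $Y$.

To construct $\xi^j$, let each source $s$ process its links to $Y$ in order of nonincreasing $\omega^j_{so}$. Link $(s,o)$ receives the fraction $\theta^j_{so}$ of the remaining supply. This is at most $\eta^j_{so}/z_o$, so $\xi^j\in Q(Y)$. The objective value is

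$$G_j(Y)=\sum_sb_s\int_0^\infty\Bigl(1-\prod_{o\in Y:\ \omega^j_{so}>\tau}(1-\theta^j_{so})\Bigr)\,d\tau.\tag{5}$$

For given $j$, $s$ and $\tau$, let $\alpha_p$ be the sum of $\eta^j_{so}/b_s$ over the outlets $o$ of $p$ with $\omega^j_{so}>\tau$. Since $\sum_p\alpha_p\le1$, the integrand has expectation

$$1-\prod_p(1-\alpha_p)\ge1-\exp\Bigl(-\sum_p\alpha_p\Bigr)\ge\gamma\sum_p\alpha_p.$$

Hence $\mathbb EG_j\ge\gamma V_j$.

By (5), deleting $o$ from $Y$ changes $G_j$ by at most $w_{jo}/z_o$. Pools with an outlet in $H$ choose deterministically. The Efron–Stein inequality [6, Theorem 3.1] bounds the variance by the sum, over the remaining pools, of the expected squared change caused by deleting the pool's choice. Thus,

$$\operatorname{Var}G_j\le\sum_{o\notin H}z_o(w_{jo}/z_o)^2\le\delta V_j^2.$$

Consequently, $\Psi=\sum_j(G_j-\mathbb EG_j)^2/V_j^2$ has expectation at most $\varepsilon^2$.

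By (5), $\Psi$ is a linear combination of polynomially many products, each with one factor per pool that depends only on that pool's choice. Its conditional expectations are therefore computable in polynomial time. Fixing the choices one pool at a time gives a selection with $\Psi\le\varepsilon^2$. Then $G_j\ge(\gamma-\varepsilon)V_j\ge(\gamma-2\varepsilon)f_j$ for all $j$. Finally, set $\xi^j$ to zero wherever $\omega^j$ is zero. □

**Lemma 4** *In polynomial time, one can list sets $\Omega\subset\mathbb Q^E_+$, of sizes bounded in terms of $N$ and $\varepsilon$, such that for every $\xi\in\{0,\dots,U\}^E$ some listed $\Omega$ has the following property. Let $\beta>0$. For each $\omega\in\Omega$, let $\xi^\omega\ge0$ vanish wherever $\omega$ does, and satisfy $\omega\cdot\xi^\omega\ge\beta\,\omega\cdot\xi$. Then*

$$(1-\varepsilon)\beta\,a(\xi)\in\operatorname{conv}\bigl(\{0\}\cup\{a(\xi^\omega):\omega\in\Omega\}\bigr).\tag{6}$$

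*Proof* Consider the symmetric convex set $\mathcal Z=\{\sum_e\theta_e\xi_ea_e:|\theta_e|\le1\}$. Let $V$ be its span, and $h=\dim V\le N$. If $h=0$, the empty set $\Omega$ works, so assume $h\ge1$.

*Step 1: a basis adapted to $\mathcal Z$.* We list polynomially many bases such that, whatever $\xi$ is, one of them is a basis of $V$ that lies in $\mathcal Z$ and in whose coordinates $\mathcal Z\subseteq[-3,3]^h$.

Take a barycentric spanner of the vectors $\xi_ea_e$, and round its multipliers $\xi_e$ down to powers of two. This gives a basis $w_1,\dots,w_h\in\mathcal Z$, for which there are at most $(|E|(1+\log_2U))^h$ candidates. In this basis, all points of $\mathcal Z$ have coordinates of absolute value at most $2|E|$. Let $\Gamma$ be the set of points whose $w$-coordinates obey this bound and are multiples of $1/(2h)$. List all bases of $V$ contained in $\Gamma$. Their number is polynomial.

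One of them is a barycentric spanner of $\Gamma\cap\mathcal Z$, a set that contains $w_1,\dots,w_h$. For $v\in\mathcal Z$, rounding the $w$-coordinates gives $v/2=v'+v''$, with $v'\in\Gamma$ and $v''\in\frac12\operatorname{conv}\{\pm w_i\}\subseteq\frac12\mathcal Z$. Then $v'=v/2-v''\in\mathcal Z$. In the spanner, $v'$ and $v''$ thus have coordinates of absolute value at most 1 and $1/2$, respectively. Those of $v$ are therefore at most 3 in absolute value.

*Step 2: the objectives.* For each listed basis, identify its span with $\mathbb R^h$, and put $\eta=\varepsilon/(12h)$. For each $\varphi\in[-1,1]^h\cap\eta\mathbb Z^h$, let $\Omega$ contain the vector $\omega$ given by

$$\omega_e=\max\{0,\ \varphi\cdot a_e-\eta\|a_e\|_1\}$$

if $a_e$ is in the span, and $\omega_e=0$ otherwise.

*Step 3: verification.* Use the basis found in Step 1. All points in (6) lie in $V$. If (6) fails, there is a $\psi$ with $\|\psi\|_\infty=1$ such that

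$$(1-\varepsilon)\beta\,\psi\cdot a(\xi)>\max\bigl(\{0\}\cup\{\psi\cdot a(\xi^\omega):\omega\in\Omega\}\bigr).\tag{7}$$

Since $\mathcal Z\subseteq[-3,3]^h$, we have $\sum_e\xi_e\|a_e\|_1\le3h$. Since $\mathcal Z$ contains the unit vectors and their negatives, $\sum_e\xi_e|\psi\cdot a_e|\ge1$. As $\psi\cdot a(\xi)>0$, the number $M=\sum_e\xi_e\max\{0,\psi\cdot a_e\}$ satisfies $M\ge1/2$ and $M\ge\psi\cdot a(\xi)$.

Choose $\varphi$ with $\|\varphi-\psi\|_\infty\le\eta$, and let $\omega$ be the corresponding vector. Then $\psi\cdot a_e\ge\omega_e$ whenever $\omega_e>0$. Moreover, $\omega_e\ge\max\{0,\psi\cdot a_e\}-2\eta\|a_e\|_1$ whenever $a_e\in V$. Hence

$$\psi\cdot a(\xi^\omega)\ge\omega\cdot\xi^\omega\ge\beta\,\omega\cdot\xi\ge\beta(M-\varepsilon/2)\ge(1-\varepsilon)\beta M,$$

which contradicts (7). □

**Theorem 5** *For all fixed $n$, $r$ and $\varepsilon>0$, the POOLING PROBLEM has a deterministic polynomial algorithm with ratio $1-1/\mathrm e-\varepsilon$.*

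*Proof* Enumerate $X$ and all $(N+1)$-tuples of sets from Lemma 4. Apply Lemma 3 to the union $\Omega$ of each tuple. For each resulting $(Y,(\xi^\omega)_{\omega\in\Omega})$, consider the points

$$\xi=\sum_{\omega\in\Omega}\lambda_\omega\xi^\omega\in Q(Y),\qquad\lambda\ge0,\quad\sum_\omega\lambda_\omega\le1.$$

Maximize the profit (4) over $\lambda$ and the proportions $y_{pt}$ $(p\in X)$, subject to the constraints on the loads. The number of variables is bounded by a constant, so Proposition 1 applies. Return the best flow found.

For the right $X$, an optimal flow is given by a selection $Y^*$, a point $\xi^*\in Q(Y^*)$, and proportions $y^*$. By Carathéodory's theorem, $a(\xi^*)$ is a convex combination of $a(\bar\xi^0),\dots,a(\bar\xi^N)$, where the $\bar\xi^i$ are vertices of $Q(Y^*)$ and hence integral. Consider the tuple of sets that Lemma 4 provides for these vertices, and the output that Lemma 3 provides for $Y^*$.

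With $\beta=\gamma-2\varepsilon$, we have $\omega\cdot\xi^\omega\ge\beta\,\omega\cdot\bar\xi^i$ for all $\omega\in\Omega$ and all $i$. By (6) and convexity, some $\lambda$ gives

$$a(\xi)=(1-\varepsilon)\beta\,a(\xi^*).$$

With the proportions $y^*$, the loads and the profit in (4) are those of the optimal flow multiplied by $(1-\varepsilon)\beta$. This flow is feasible, and its profit is at least $(\gamma-3\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. □

### 5.2 Optimality of the ratio

**Problem 3** COVERAGE WELFARE: Given elements with positive rational weights summing to 1, items that each cover a subset of the elements, and $n$ players, distribute the items among the players. The objective is to maximize the *welfare*, which is the sum over the players of the weight covered by their items.

The threshold $\gamma$ for welfare maximization is due to Khot, Lipton, Markakis and Mehta [15], building on Feige [9]. Since the number of players must be constant here, a version of their argument is included.

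**Lemma 5** *For every $\varepsilon>0$, there is an $n$ for which it is NP-hard to distinguish maximum welfare $n$ from maximum welfare at most $(\gamma+\varepsilon)n$.*

*Proof* For a graph $G$, consider the following game. One prover receives a uniformly random $h$-tuple $\alpha$ of edges, and answers with a *label*, which is a proper 3-coloring of each of these edges separately. The other prover receives a tuple $v$ consisting of a random endpoint of each edge, and answers with a coloring in $\{1,2,3\}^h$. They win if the label induces this coloring on $v$. By the hardness of gap 3-coloring [18] and parallel repetition [19], for every $\delta>0$ there is an $h$ for which it is NP-hard to distinguish 3-colorable graphs from graphs with winning probability at most $\delta$.

Let $n=6^h$, which is the number of labels of each $\alpha$. The items are the pairs $(\alpha,\lambda)$, with $\lambda$ a label of $\alpha$. Fix an integer $\kappa\ge2$. The elements are the outcomes $(v,\alpha_1,\dots,\alpha_\kappa,\chi)$ of the following experiment, weighted by their probabilities. Draw $v$ as in the game, draw the $\alpha_i$ independently from the distribution conditional on $v$, and draw a uniformly random map $\chi:\{1,2,3\}^h\to\{1,\dots,\kappa\}$. Item $(\alpha,\lambda)$ covers the element if, for some $i$, $\alpha=\alpha_i$ and $\chi$ maps the coloring induced by $\lambda$ on $v$ to $i$.

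Suppose that $G$ has a proper 3-coloring. Associate the players with the $h$-tuples of permutations of the colors. For every $\alpha$, a player receives the label obtained by permuting the given coloring coordinatewise. These allocations are disjoint. The labels of one player all induce the same coloring on $v$, so each player covers every element.

Suppose that the winning probability is at most $\delta$, and fix an allocation. Choose a player uniformly at random, and let $I(\alpha)$ be this player's labels of $\alpha$. Then $\mathbb E|I(\alpha_i)|\le1$, so for any $R\ge1$, the probability that some $|I(\alpha_i)|$ exceeds $R$ is at most $\kappa/R$.

For $i\ne j$, the probability that $I(\alpha_i)$ and $I(\alpha_j)$ both have size at most $R$ and induce a common coloring on $v$ is at most $R^2\delta$. Otherwise, the provers would win with probability above $\delta$ as follows. The first answers with a random label from $I(\alpha)$. The second draws $\alpha'$ conditional on $v$, and answers with the coloring induced by a random label from $I(\alpha')$.

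Outside these events, the sets of colorings induced by $I(\alpha_1),\dots,I(\alpha_\kappa)$ are disjoint. The probability over $\chi$ that the element is uncovered is then at least $(1-1/\kappa)^{\sum_i|I(\alpha_i)|}$. By Jensen's inequality, the welfare is at most

$$n\bigl(1-(1-1/\kappa)^\kappa+\kappa/R+\kappa^2R^2\delta\bigr).$$

It remains to choose $\kappa$, $R$ and $\delta$, in this order. □

**Theorem 6** *For every $\varepsilon>0$, there is an $n$ such that, for the POOLING PROBLEM with $|T|=n$ and $|K|=1$, it is NP-hard to distinguish $\mathrm{OPT}=n$ from $\mathrm{OPT}\le(1-1/\mathrm e+\varepsilon)n$.*

*Proof* Given an instance of COVERAGE WELFARE, introduce a pool for each item, and terminals $t=1,\dots,n$ with bounds $u_t=t$. For each element and each $i=1,\dots,n$, introduce a source of quality $i$ whose capacity is the weight of the element. It has arcs of cost $(n-i)^2$ to the pools whose items cover the element. Every pool has an arc of cost $-1-(n-t)^2$ to each terminal $t$. Pools and terminals have capacity $n$. We show that OPT equals the maximum welfare.

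Given an allocation, let player $t$ send the quality-$t$ supply of each element it covers through one of its covering pools to terminal $t$. This flow is feasible, and each unit earns 1. The profit equals the welfare.

Conversely, a unit sent from a source of quality $i$ to terminal $t$ earns

$$1+2(n-t)(i-t)-(i-t)^2.$$

By (1), the middle terms have a nonpositive sum at each terminal. Since $1-(i-t)^2\le0$ for $i\ne t$, the profit is at most the total amount sent from sources of quality $t$ to terminal $t$, summed over $t$.

Let $f_{pi}$ be the inflow to pool $p$ from sources of quality $i$, and let $y_{pt}$ be the terminal proportions of $p$. The profit is thus at most

$$\sum_p\sum_tf_{pt}y_{pt}\le\sum_p\max_tf_{pt}.$$

Give each item $p$ to a player attaining the maximum. By the source capacities, the sum of $f_{pt}$ over the items of player $t$ is at most the weight they cover. Hence the welfare is at least the profit, and Lemma 5 completes the proof. □

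## 6 Conclusions and open questions

An optimal flow never needs more than $\min\{m,n\}-1+(n-1)r$ pools that both mix and split, and this bound is sharp. For fixed $n$ and $r$, the remaining difficulty depends on the supplies. With boundedly many capacitated sources, the problem has a fully polynomial approximation scheme. With arbitrarily many, $1-1/\mathrm e$ is the threshold for ratios that hold for every fixed $n$, unless P = NP.

Theorem 6 does not determine the best ratio for an individual value of $n$, and the case $n=2$, $r=1$ is open. The running time in Theorem 5 is a polynomial whose degree grows rapidly with $n$, $r$ and $1/\varepsilon$, and it would be of interest to remove the dependence of the degree on $\varepsilon$. Finally, the proofs concern the model with node capacities only. Arc capacities, positive lower bounds on the deliveries, and arcs between pools are left for future research.
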